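# Smooth midpoint locally uniformly rotund norms with the Daugavet property on separable spaces containing $L_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an atomless space $L_1(\Omega,E)$, the $\varepsilon$-Fréchet subgradients of an integral functional satisfy a global inequality. For the negative of the norm of a Banach space, this local-to-global property is equivalent to the Daugavet property. We prove that every separable real Banach space containing an isomorphic copy of $L_1[0,1]$ has an equivalent norm which has the Daugavet property and is both Gâteaux smooth and midpoint locally uniformly rotund. On $L_1[0,1]$, such a norm can be given by an explicit nonlocal integral functional, arbitrarily close to the usual norm.

*Keywords:* Fréchet subdifferential; Integral functional; Daugavet property; Midpoint local uniform rotundity; Renorming

## 1. Introduction

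Let $(\Omega,\mathcal A,\mu)$ be an atomless, complete, $\sigma$-finite measure space, let $E$ be a separable Banach space, and let

$$F(u)=\int_\Omega f(\omega,u(\omega))\,d\mu,\qquad u\in L_1(\Omega,E),$$

be a finite-valued functional with a jointly measurable integrand. Chieu [4, Proposition 3.1] proved that

$$\hat\partial_\varepsilon F(x)=\{x^*\mid F(u)-F(x)-\langle x^*,u-x\rangle+\varepsilon\|u-x\|\ge0\ \text{ for all }u\}\tag{1.1}$$

for every $x$ and every $\varepsilon\ge0$. His proof rests on Giner's theorem [7], and so on cutting $u-x$ into small pieces whose norms add up. Such cuts produce many metric midpoints between $x$ and $u$.

For $f(\omega,e)=-\|e\|$ we have $F=-\|\cdot\|$, and (1.1) makes sense in any Banach space. It then says exactly that the space has the Daugavet property (Lemma 2.1). We ask whether this can happen when metric midpoints are unique and approximate midpoints converge to them, that is, when the norm is midpoint locally uniformly rotund (MLUR).

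How rotund a Daugavet norm can be is an old question. Kadets [8] constructed an incomplete strictly convex space with the Daugavet property in 1996. The problem for Banach spaces, recorded in [9], was solved only recently by Dantas, Kaasik and Perreau [5], who found smooth, *weakly* MLUR Daugavet norms on $L_1[0,1]$. In the other direction, no Daugavet norm is weakly locally uniformly rotund, even at one point [9, Proposition 2.4].

Three further results are close to ours. The MLUR norms on $C[0,1]$ constructed in [1] have the diameter two property, but not the Daugavet property. The Daugavet space of Kadets and Werner [11] is asymptotically midpoint uniformly convex [2]; this condition does not imply strict convexity. Finally, every separable space containing $L_1[0,1]$ has an equivalent Daugavet norm [14].

Our main result is that every separable real Banach space containing an isomorphic copy of $L_1[0,1]$ has an equivalent **smooth MLUR** Daugavet norm. To our knowledge, no MLUR space with the Daugavet property was known. The result applies, for instance, to the nonzero separable spaces $L_1(\Omega,E)$ and to $C[0,1]$.

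As in [3,11], we enlarge finite-dimensional spaces by multiplying a vector by independent, highly concentrated random variables. The main new ingredient is inequality (3.7). It survives all the enlargements and controls approximate midpoints at every point of the completion.

Section 2 collects definitions and three lemmas. Section 3 contains the main theorem and an explicit example on $L_1$.

## 2. Preliminaries

All spaces are real. For a function $\varphi:X\to\mathbb R$ on a Banach space and $\varepsilon\ge0$, the *$\varepsilon$-Fréchet subdifferential* [12] is

$$\hat\partial_\varepsilon\varphi(x)=\Big\{x^*\in X^*\ \Big|\ \liminf_{h\to0}\frac{\varphi(x+h)-\varphi(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\}.$$

We write $\partial^g_\varepsilon\varphi(x)$ for the right-hand side of (1.1) with $F=\varphi$.

A norm is *smooth* if every nonzero point has a unique support functional, or equivalently, if it is Gâteaux differentiable off the origin. It is *MLUR* if $\|x\pm h_i\|\to\|x\|$ implies $\|h_i\|\to0$, and *weakly MLUR* if this implies $h_i\to0$ weakly. For standard facts on renorming we refer to [6].

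A space has the *Daugavet property* if $\|I+T\|=1+\|T\|$ for every rank-one operator $T$. By [10], this is equivalent to the following condition.

**(D)** For all unit vectors $x\in X$, $x^*\in X^*$ and all $\eta>0$, there is a unit vector $y$ with $\langle x^*,y\rangle\ge1-\eta$ and $\|x+y\|\ge2-\eta$.

**Lemma 2.1.** *Let $X\ne\{0\}$ and $\varphi=-\|\cdot\|$. Then $\partial^g_\varepsilon\varphi(x)=\{x^*\mid\|x^*\|\le\varepsilon-1\}$. The equality $\hat\partial_\varepsilon\varphi(x)=\partial^g_\varepsilon\varphi(x)$ holds for all $x\in X$ and $\varepsilon\ge0$ if and only if $X$ has the Daugavet property.*

**Proof.** Put $R(h)=(\|x+h\|-\|x\|+\langle x^*,h\rangle)/\|h\|$. Then $x^*\in\partial^g_\varepsilon\varphi(x)$ means $\sup R\le\varepsilon$, and $x^*\in\hat\partial_\varepsilon\varphi(x)$ means $\limsup_{h\to0}R(h)\le\varepsilon$. Letting $h$ tend to infinity along rays gives $\sup R=1+\|x^*\|$. It remains to show that (D) holds if and only if the upper limit always has this value.

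Suppose it does, and let $\|x\|=\|x^*\|=1$. By convexity $R$ is nondecreasing along rays. Hence $R(y)\ge2-\eta$ for some unit vector $y$, which gives (D).

Conversely, assume (D). The case $x=0$ is clear, so let $\|x\|=1$ by homogeneity. For $0<t<1$, choose a unit vector $y$ with $\langle x^*,y\rangle\ge(1-t^2)\|x^*\|$ and $\|x+y\|\ge2-t^2$. Then $\|x+ty\|\ge1+t-t^2$, so $R(ty)\ge1-t+(1-t^2)\|x^*\|$. Let $t\to0$. □

An integrable function $s$ on a probability space is called *$\theta$-thin* if there is a set $A$ of measure at most $\theta$ with $\int_{A^c}|s|\le\theta\|s\|_1$. We call $A$ an *exceptional set* of $s$. Let $\theta<1/2$. For any norm $p$ and vectors $v,y$, integrating separately over $A$ and $A^c$ gives

$$(1-2\theta)\big(p(v)+\|s\|_1p(y)\big)\le\int p(v+sy)\le p(v)+\|s\|_1p(y).\tag{2.1}$$

The next statement is a form of a lemma of Bourgain and Rosenthal [3]; see also [11]. We include a proof of the form that we need.

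**Lemma 2.2.** *Let $0<\theta<1/2$. There are $k\in\mathbb N$ and nonnegative $\theta$-thin functions $\xi_1,\dots,\xi_k\in L_1([0,1]^k)$ of integral one such that, with $V=\operatorname{span}\{1,\xi_1,\dots,\xi_k\}$,*

(i) *$\|k^{-1}\sum_j\xi_j-1\|_1\le\theta$;*

(ii) *every element of $V$ is the sum of a constant and a $\theta$-thin function;*

(iii) *a nonconstant element of $V$ takes each value only on a null set.*

**Proof.** Put $\alpha=1+\theta^3/1152$ and $\zeta_j(t)=t_j^{-1/\alpha}$. These variables are independent, with $\mathbb P(\zeta_j>r)=r^{-\alpha}$ for $r\ge1$ and $\mathbb E\zeta_j=\alpha/(\alpha-1)$. The function $\xi_j=\zeta_j/\mathbb E\zeta_j$ is $\theta$-thin with exceptional set $\{\zeta_j>1/\theta\}$. The law of large numbers gives (i) for large $k$, and (iii) follows from Fubini's theorem.

For (ii), it suffices to consider $S=\sum_jZ_j$, where $Z_j=a_j\zeta_j$ and $\sum_j|a_j|^\alpha=1$. Direct integration gives

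$$\mathbb E\big(Z_j^2\,1_{|Z_j|\le1}\big)\le4|a_j|^\alpha,\qquad \mathbb E\big(|Z_j|^{1/2}\,1_{|Z_j|>1}\big)\le2|a_j|^\alpha.$$

Hence $s=S-\sum_j\mathbb E(Z_j1_{|Z_j|\le1})$ satisfies $\mathbb E|s|^{1/2}\le4^{1/4}+2\le4$.

Let $\zeta_j'$ be independent copies of the $\zeta_j$, and put $D_j=a_j(\zeta_j-\zeta_j')$. For $r\ge1$,

$$\mathbb P(|D_j|>r)\ge\mathbb P(|Z_j|>3r)\,\mathbb P(\zeta_j'\le2)\ge|a_j|^\alpha r^{-\alpha}/18.$$

Thus $\mathbb P(\max_j|D_j|>r)\ge1-\exp(-r^{-\alpha}/18)\ge r^{-\alpha}/36$. Since the $D_j$ are independent and symmetric,

$$\|s\|_1\ge\tfrac12\mathbb E\Big|\sum_jD_j\Big|\ge\tfrac12\mathbb E\max_j|D_j|\ge\frac1{72(\alpha-1)}=\frac{16}{\theta^3}.$$

The set $A=\{|s|>16/\theta^2\}$ has measure at most $\theta$, and $\int_{A^c}|s|\le16/\theta^2\le\theta\|s\|_1$. □

**Lemma 2.3.** *Let $Z$ be a hyperplane of a finite-dimensional space $Z'$, and let $\hat p$ be a norm on $Z'$ whose restriction to $Z$ is smooth. For every $\delta>0$ there is a smooth norm $p$ on $Z'$ with $p=\hat p$ on $Z$ and $|p-\hat p|\le\delta\hat p$ on $Z'$.*

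**Proof.** Identify $(Z')^*$ with $Z^*\times\mathbb R$ so that the first projection is restriction to $Z$. The dual ball $C$ of $\hat p$ projects onto the dual ball $D$ of $\hat p|_Z$, whose norm $\|\cdot\|_*$ is strictly convex. Let $\sigma(u)$ be the midpoint of the fibre of $C$ over $u$. This function is odd and continuous on the interior of $D$. For $0<t<1$ put

$$C_t=\operatorname{co}\Big((1-t)C\cup\big\{(u,\sigma((1-t)u))\mid\|u\|_*=1\big\}\Big),$$

$$C_t'=\big\{(u,r+r')\mid(u,r)\in C_t,\ |r'|\le t(1-\|u\|_*^2)\big\}.$$

Both are symmetric compact convex bodies which project onto $D$ and tend to $C$ as $t\to0$. Their fibres over boundary points of $D$ are singletons, because these points are extreme. The upper endpoint of the fibre of $C_t'$ is a strictly concave function of $u$, and the lower endpoint is strictly convex. Hence $C_t'$ is strictly convex. For small $t$, its support function is the required norm. □

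## 3. Main results

From now on $Y=L_1([0,1]^{\mathbb N})$, which is isometric to $L_1[0,1]$. We first renorm a superspace of $Y$ so that adding a thin function increases the norm of any given vector. A related renorming of superspaces of Daugavet spaces appears in [10].

**Proposition 3.1.** *Let $X$ be a separable Banach space containing $Y$ isomorphically. There is an equivalent smooth norm $|\cdot|$ on $X$ with the following property. For every finite-dimensional subspace $Z\subset X$ and every $\delta>0$, there is $\theta>0$ such that*

$$|v|+\|s\|_1\le(1+\delta)|v+s|\quad\text{for all }v\in Z\text{ and all }\theta\text{-thin }s\in Y.\tag{3.1}$$

**Proof.** We may assume that the norm of $X$ agrees with $\|\cdot\|_1$ on $Y$. By Zorn's lemma, there is a minimal weak\* compact set $K\subset B_{X^*}$ whose restrictions to $Y$ fill $B_{L_\infty}$. The formula

$$|x|_0=\max_{x^*\in K}|\langle x^*,x\rangle|+\operatorname{dist}(x,Y)$$

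defines an equivalent norm. Let $s_i\in Y$ be $\theta_i$-thin with exceptional sets $A_i$, where $\theta_i\to0$ and $\|s_i\|_1\to\sigma<\infty$. We claim that

$$|x+s_i|_0\to|x|_0+\sigma\qquad(x\in X).\tag{3.2}$$

Let $M=\max_K|\langle\cdot,x\rangle|$ and $\eta>0$. After changing the signs of $x$ and $s_i$ if necessary, the set $O=\{x^*\in K\mid\langle x^*,x\rangle>M-\eta\}$ is nonempty. By minimality, the restrictions of $K\setminus O$ form a proper compact subset of $B_{L_\infty}$. Choose $\psi\in B_{L_\infty}$ outside this subset. The functions $\psi1_{A_i^c}+\operatorname{sign}(s_i)1_{A_i}$ tend weak\* to $\psi$, so for large $i$ they have extensions $x_i^*\in O$. Then $\langle x_i^*,x+s_i\rangle\ge M-\eta+(1-2\theta_i)\|s_i\|_1$. Together with the triangle inequality, this proves (3.2).

Take a compact operator $S:\ell_2\to(X,|\cdot|_0)$ with dense range and $\|S\|\le1$. Let $|\cdot|$ have the unit ball $\frac12(B_0+S(B_{\ell_2}))$, where $B_0$ is the unit ball of $|\cdot|_0$. Its dual norm

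$$|x^*|=\tfrac12\big(|x^*|_0+\|S^*x^*\|_2\big)\le|x^*|_0$$

is strictly convex, so $|\cdot|$ is smooth.

Suppose that $\lambda_i=|x+s_i|\to\lambda$. Choose $e_i\in\frac{\lambda_i}2S(B_{\ell_2})$ with $|x+s_i-e_i|_0\le\lambda_i/2$. Along a subsequence $e_i\to e\in\frac\lambda2S(B_{\ell_2})$, and (3.2) gives $|x-e|_0\le\lambda/2-\sigma$. Therefore

$$\langle x^*,x\rangle\le(\lambda/2-\sigma)|x^*|_0+(\lambda/2)\|S^*x^*\|_2\le(\lambda-\sigma)|x^*|\qquad(x^*\in X^*),$$

that is, $|x|+\sigma\le\lambda$.

If (3.1) failed, there would be $v_i\in Z$ and $1/i$-thin $s_i$ with $|v_i|+\|s_i\|_1=1$ and $|v_i+s_i|<1/(1+\delta)$. Passing to a subsequence with $v_i\to x$ contradicts the inequality just proved. □

We can now prove the main theorem.

**Theorem 3.2.** *Every separable real Banach space $X$ containing an isomorphic copy of $L_1[0,1]$ has an equivalent norm which is smooth and MLUR and has the Daugavet property.*

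**Proof.** Let $|\cdot|$ be given by Proposition 3.1, and let $|\cdot|_W$ be the Minkowski functional of

$$W=\{z+g\mid z\in X,\ |z|\le1,\ g\in Y,\ \|g\|_1\le2\}.$$

This is an equivalent norm, and $|\cdot|_W\le|\cdot|$. Fix a dense sequence $u_2,u_4,u_6,\dots$ of nonzero vectors in $X$.

*Step 1. The inductive scheme.* We construct finite-dimensional subspaces $X_1\subset X_2\subset\cdots$, with $u_n\in X_n$ for even $n$, and numbers $\gamma_n>1$. Put $\beta_n=\gamma_1\cdots\gamma_{n-1}$. The space $X_n$ carries a finite family $\mathcal P_n$ of smooth norms, consisting of a norm $q$ and norms $p_m$ for even $m\le n$. Each norm keeps its name when extended. We require

$$|\cdot|_W\le\beta_nq,\qquad p\le\beta_n|\cdot|,\qquad p\le\beta_nq,\qquad q\le3\beta_np\qquad(p\in\mathcal P_n).\tag{3.3}$$

We start with a line $X_1$, with $q=|\cdot|$ and $\beta_1=1$.

At an even stage $n$, once the earlier norms have been extended to $X_n$, put $y_n=u_n/q(u_n)$ and $r_n(w)=\min_{t\in\mathbb R}q(w-ty_n)$. Choose a smooth norm $p_n$ on $X_n$ with

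$$\frac n{n+1}\cdot\frac{q+r_n}2\le p_n\le\frac{q+r_n}2.\tag{3.4}$$

Since $q/3\le p_n\le q$, the new norm satisfies (3.3).

At every stage $n$, smoothness and compactness give $\tau_n\in(0,1/n)$ with the following property.

**(S$_n$)** Let $p\in\mathcal P_n$, $u\in X_n$ and $p(u)\ge1/n$. If linear functionals $x_1^*,x_2^*\le p$ satisfy $\langle x_j^*,u\rangle\ge p(u)-\tau_n$ for $j=1,2$, then $x_1^*-x_2^*\le p/n$ on $X_n$.

Set $\gamma_n=\min_{i\le n}(1+\tau_i/2)^{2^{-n}}$. This choice ensures that

$$\kappa_n:=\prod_{i\ge n}\gamma_i\le1+\tau_n/2,\qquad \beta_n\uparrow\beta\le2.$$

We shall define $X_{n+1}$ and extend the norms of $\mathcal P_n$ to smooth norms on it, so that (3.3) holds with $\beta_{n+1}$. For each $p\in\mathcal P_n$ there will also be a map $w\mapsto w'$ from $X_{n+1}$ to $X_n$, not necessarily linear, such that

$$p(w')+p(w-w')\le\gamma_np(w),\tag{3.5}$$

$$p(w')+\beta_n|v-w'|\le\gamma_n\big(p(w)+\beta_n|v-w|\big),\tag{3.6}$$

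$$\Sigma_v(a',b')+\tfrac16q(a-a')\le\gamma_n\Sigma_v(a,b)\tag{3.7}$$

for all $w,a,b\in X_{n+1}$ and $v\in X_n$. Here

$$\Sigma_v(a,b)=p(a)+p(b)+\tfrac12q(v-a-b).$$

Each extension depends on a parameter $0<\delta<\min(1/6,1/n)$. We write $A\lesssim B$ if $A\le c(\delta)B$, where $c(\delta)$ depends only on $\delta$ and tends to $1$ as $\delta\to0$. It suffices to verify (3.3) and (3.5)–(3.7) with $\lesssim$ in place of $\le$ and without the factor $\gamma_n$, and then to fix $\delta$ small enough.

*Step 2. The extension for odd $n$.* Put $X_{n+1}=X_n+\mathbb Ru_{n+1}$. For $p\in\mathcal P_n$ define

$$\hat p(w)=\min_{v\in X_n}\big(p(v)+\beta_n|w-v|\big),$$

and let $w'$ be a minimizer. The norms $\hat p$ extend the norms $p$ and satisfy (3.3) with the same $\beta_n$. By Lemma 2.3, which is needed only if $X_{n+1}\ne X_n$, choose smooth extensions $p$ with $|p-\hat p|\le\delta\hat p$. Then (3.3) holds with $\lesssim$, and

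$$p(w')+\beta_n|w-w'|\lesssim p(w).$$

This gives (3.5) and (3.6). The left-hand side of (3.7) is at most

$$p(a')+q(a-a')+p(b')+q(b-b')+\tfrac12q(v-a-b).$$

Since $q\lesssim\beta_n|\cdot|$, inequality (3.7) follows too.

*Step 3. The extension for even $n$.* Write $y=y_n$ and $\rho=(1+\delta)\beta_n$. Since $|y|_W<\rho$, we can write $y=z+g$, where $|z|\le\rho$, $\|g\|_1\le2\rho$, and $g\in Y$ depends on finitely many coordinates. Adding and subtracting a suitable constant gives $g=g_1+g_2$ with $\|g_1\|_1+\|g_2\|_1=2\rho$.

Choose $\theta=\theta_n\le\delta$ so that (3.1) holds for $Z=X_n+\mathbb Rz$ and all $2\theta$-thin functions. Take $\xi_1,\dots,\xi_k$ and $V$ from Lemma 2.2. Fix two disjoint blocks of $k$ coordinates on which $g$ does not depend. For $\xi\in V$, let $\xi^{(1)},\xi^{(2)}\in Y$ be its copies on these blocks, and put

$$U\xi=g_1\xi^{(1)}+g_2\xi^{(2)}.$$

Then $U1=g$ and $\|U\xi\|_1\le2\rho\|\xi\|_1$.

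Let $s\in V$ be $\theta$-thin, and let $A^{(1)},A^{(2)}$ be the copies of its exceptional set. Integrating over $A^{(1)}\setminus A^{(2)}$ and $A^{(2)}\setminus A^{(1)}$ and using independence, we get

$$\|Us\|_1\ge\big((1-\theta)^2-\theta\big)2\rho\|s\|_1\ge(1-3\theta)2\rho\|s\|_1.$$

The integral of $|Us|$ outside $A^{(1)}\cup A^{(2)}$ is at most $2\theta\rho\|s\|_1$. Hence $Us$ is $2\theta$-thin.

Consider the space $L=X_n+Vy$ of $X_n$-valued functions on $[0,1]^k$, and define

$$\Theta(v+\xi y)=v+\Big(\int\xi\Big)z+U\xi.$$

Since $z+U1=y$, this is a well-defined linear map $L\to X$ which fixes $X_n$. Every element of $L$ has the form $v+sy$ with $s\in V$ $\theta$-thin. For $w=\Theta(v+sy)$, inequality (3.1) and the definition of $W$ give

$$|v|+\rho\|s\|_1\le\Big|v+\Big(\int s\Big)z\Big|+2\rho\|s\|_1\lesssim|w|,\qquad |w|_W\le|v|_W+\rho\|s\|_1.\tag{3.8}$$

In particular, $\Theta$ is injective. Put $X_{n+1}=\Theta(L)$, write $\tilde w=\Theta^{-1}w$, and extend each $p\in\mathcal P_n$ by the integral functional

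$$p(w)=\int p(\tilde w(t))\,dt.\tag{3.9}$$

If $w\ne0$, then $\tilde w\ne0$ a.e. by Lemma 2.2(iii). Dominated convergence shows that the extension is smooth.

The last two inequalities of (3.3) are preserved by integration. The first two follow from (2.1) and (3.8), since $q(y)=1$ and $p(y)\le\beta_n$:

$$|w|_W\le\beta_nq(v)+\rho\|s\|_1\lesssim\beta_nq(w),\qquad p(w)\le\beta_n(|v|+\|s\|_1)\lesssim\beta_n|w|.$$

For each $w$, fix a representation $\tilde w=w'+s_wy$ with $w'\in X_n$ and $s_w\in V$ $\theta$-thin. Since $p(w-w')=\|s_w\|_1p(y)$, inequality (3.5) follows from (2.1). For $v\in X_n$, applying (3.8) to $w-v$ gives $|w'-v|\lesssim|w-v|$, and hence (3.6).

Finally, integrating outside the exceptional sets of $s_a$ and $s_b$ gives

$$(1-2\theta)\,q(v-a'-b')\le q(v-a-b)+\theta\big(\|s_a\|_1+\|s_b\|_1\big).$$

Here $\|s_a\|_1=q(a-a')\le6p(a-a')$, and similarly for $b$. Combining these estimates with (3.5) for $a$ and $b$ proves (3.7). The induction is complete.

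*Step 4. The norm.* The union $X_\infty$ of the $X_n$ is dense. By (3.3), all our norms extend to equivalent norms on $X$, with

$$\tfrac12|\cdot|_W\le q\le2|\cdot|,\qquad \tfrac16q\le p_m\le2q,\qquad p_m\le\beta|\cdot|.$$

Every point of the unit sphere of $q$ is a cluster point of $(y_m)$. Define the equivalent norm

$$N=\sum_{m\text{ even}}2^{-m}p_m.$$

Let $p\in\mathcal P_n$ and $l>n$. Composing the maps of Step 1 gives a map $w\mapsto w'$ from $X_l$ to $X_n$. By the triangle inequality, it satisfies (3.5)–(3.7) for $v\in X_n$, with $\kappa_n$ in place of $\gamma_n$ and with $\beta$ in place of $\beta_n$ on the right-hand side of (3.6). We call these the *iterated* inequalities.

*Step 5. $N$ is MLUR.* Take $p=p_m$ and $v=y_m$. For $a',b'\in X_m$, (3.4) and the triangle inequality give

$$\tfrac12+\tfrac12r_m(a')\le(1+1/m)\,\Sigma_{y_m}(a',b').$$

Combine this with $r_m(a)\le r_m(a')+q(a-a')$ and the iterated (3.7). With $c_m=(1+1/m)\kappa_m\to1$, we obtain

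$$1+\tfrac13r_m(a)\le c_m\big(2p_m(a)+2p_m(b)+q(y_m-a-b)\big)\tag{3.10}$$

for $a,b\in X_\infty$, and by continuity for all $a,b\in X$.

Suppose $N(x\pm h_i)\to N(x)$, where we may assume $q(x)=1$. The numbers $p_m(x+h_i)+p_m(x-h_i)-2p_m(x)$ are nonnegative, so they tend to zero for each $m$. Put $d_m=q(x-y_m)$. Since $p_m(y_m)\le1/2$, we have $2p_m(x)\le1+4d_m$. Applying (3.10) to $a=(x+h_i)/2$ and $b=(x-h_i)/2$ yields

$$\limsup_i r_m(x+h_i)\le6\big(c_m(1+5d_m)-1\big).$$

Moreover,

$$\operatorname{dist}_q(h_i,\mathbb Rx)\le r_m(x+h_i)+2d_m\,q(x+h_i),$$

and $(h_i)$ is bounded. Letting $m\to\infty$ with $d_m\to0$, we find that $h_i-t_ix\to0$ for some $t_i\in\mathbb R$. Then $|1\pm t_i|\to1$, so $t_i\to0$ and $h_i\to0$.

*Step 6. $N$ is smooth.* Since $p_m\le2q$ for all $m$, it suffices to show that each $p=p_m$ is smooth. Let $p(x)=1$, and let $x_1^*,x_2^*$ be support functionals of $p$ at $x$. If $\beta|x|=1$, both also support the smooth norm $\beta|\cdot|$ at $x$, so they coincide.

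Suppose $\beta|x|>1$. For $n\ge m$, choose $v_n\in X_n$ with $v_n\to x$, and $w_n\in X_\infty$ with $p(w_n)=1$ and $p(x-w_n)\le\tau_n/2$. Let $w_n'\in X_n$ be the image of $w_n$ under a composed map from Step 4. The iterated (3.5) gives

$$\langle x_j^*,w_n'\rangle\ge1-\tau_n/2-p(w_n-w_n')\ge p(w_n')-\tau_n\qquad(j=1,2).$$

The iterated (3.6) gives

$$\beta_n|w_n'|\ge\beta_n|v_n|-\kappa_n\big(1+\beta|v_n-w_n|\big)\longrightarrow\beta|x|-1>0.$$

Thus $p(w_n')\ge1/n$ for large $n$. By (S$_n$), $x_1^*-x_2^*\le p/n$ on $X_n$ for all large $n$. Hence $x_1^*=x_2^*$.

*Step 7. $N$ has the Daugavet property.* For even $n$, formula (3.9) holds for $q$ and for all $p_m$ with $m\le n$. Therefore

$$\Big|N(w)-\int N(\tilde w(t))\,dt\Big|\le2^{1-n}q(w)\qquad(w\in X_{n+1}).\tag{3.11}$$

Let $x^*$ have norm one with respect to $N$. Choose a sequence of even $n\to\infty$ along which $\langle x^*,y_n\rangle-N(y_n)\to0$. By Lemma 2.2(i), the average of the vectors $\Theta(\xi_jy_n)$ from stage $n$ is within $q$-distance $\theta_n$ of $y_n$. One of them, say $w_n$, therefore satisfies $\langle x^*,w_n\rangle\ge\langle x^*,y_n\rangle-2\theta_n$.

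By (3.11), $N(w_n)-N(y_n)\to0$, and $N(y_n)\ge1/24$. So the unit vectors $z_n=w_n/N(w_n)$ satisfy $\langle x^*,z_n\rangle\to1$. Since the $\xi_j$ are $\theta_n$-thin and $\theta_n\to0$, (2.1) and (3.11) give $N(x+z_n)\to N(x)+1$ for $x\in X_\infty$. By density this holds for every $x\in X$, which proves (D). □

**Remark 3.3.** (1) In Theorem 3.2, MLUR cannot be replaced by local uniform rotundity, even in its weak form [9, Proposition 2.4]. Gâteaux smoothness cannot be replaced by Fréchet differentiability at any point, since $\hat\partial_0(-N)$ is empty everywhere by Lemma 2.1. The dual norm can be neither smooth nor strictly convex [9, Theorem 2.1].

(2) Separability cannot be dropped: $\ell_\infty$ contains $L_1[0,1]$ and has no equivalent smooth norm [6].

(3) Some separable Daugavet spaces do not contain $L_1[0,1]$, for instance the Schur space of [11]. We do not know whether all of them have an equivalent MLUR Daugavet norm.

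On $L_1$ itself there is an explicit solution close to the usual norm. As in [5], smoothness comes from ergodicity. Our additional ingredient is convolution by a biased coin [13]. This operator has thin, almost invariant densities in $L_1$, whereas its uniformly bounded almost invariant functions are almost constant. The dual norms in [5] also have the Daugavet property; we make no such claim here.

**Example 3.4.** Let $\Omega=\{-1,1\}^{\mathbb N}$ carry the uniform product measure, so that $L_1(\Omega)$ is isometric to $L_1[0,1]$. Let $\Gamma_n$ be the group of sign changes of the first $n$ coordinates, put $\Gamma=\bigcup_n\Gamma_n$, and write $u_g(\omega)=u(g\omega)$.

Let $Tu(\omega)$ be the mean of $u$ after each coordinate of $\omega$ is flipped independently with probability $1/4$. The operator $T$ is a contraction on $L_1$, commutes with $\Gamma$, and multiplies Walsh functions of degree $d$ by $2^{-d}$. In particular it is injective. Also, $T(uv)=Tu\,Tv$ when $u$ and $v$ depend on disjoint sets of coordinates.

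Fix $\delta>0$ and weights $a_g>0$ with $\sum_{g\in\Gamma}a_g\le\delta$. Put

$$N(u)=\int_\Omega\Big(u^2+\sum_{g\in\Gamma}a_g^2\big(u_g^2+(Tu_g)^2\big)\Big)^{1/2}d\mu.$$

Then $\|\cdot\|_1\le N\le(1+2\delta)\|\cdot\|_1$, and the following hold:

(a) $N$ is smooth;

(b) $N$ has the Daugavet property;

(c) $N$ is MLUR.

Write $N(u)=\int\|Ju\|_2$, where $Ju=(u,(a_gu_g)_g,(a_gTu_g)_g)$ takes values in $\ell_2$. If $u\ne0$, the sets $\{u_g\ne0\}$ cover almost all of $\Omega$ by the zero–one law. So $Ju\ne0$ a.e., and dominated convergence gives (a).

For (b), let $x,y$ depend on the first $n$ coordinates. For $\sigma\in\{-1,1\}^M$ put

$$\xi_\sigma(\omega)=\frac1K\sum_{k=1}^K\prod_{i=1}^M\big(1+2^{-k}\sigma_i\omega_{n+i}\big).$$

These are probability densities whose average over $\sigma$ is $1$. A telescoping sum gives $\|T\xi_\sigma-\xi_\sigma\|_1\le2/K$. Consequently,

$$\int\|J(\xi_\sigma y)-\xi_\sigma Jy\|_2\le\Big(\frac{2\delta}K+4\sum_{g\notin\Gamma_n}a_g\Big)\|y\|_1,$$

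which is small when $n$ and $K$ are large. For fixed $K$, we have $\int\xi_\sigma^{1/2}\to0$ as $M\to\infty$, uniformly in $\sigma$. So the $\xi_\sigma$ can be made as thin as we wish.

By independence and (2.1), the numbers $N(\xi_\sigma y)$ and $N(x+\xi_\sigma y)$ are then arbitrarily close to $N(y)$ and $N(x)+N(y)$, respectively. For any $x^*$, some $\sigma$ satisfies $\langle x^*,\xi_\sigma y\rangle\ge\langle x^*,y\rangle$. Since functions of finitely many coordinates are dense, (D) follows.

For (c), let $u\ne0$ and $N(u\pm h_i)\to N(u)$. In a Hilbert space, put $D=\|a+b\|+\|a-b\|-2\|a\|$. Then $b$ lies on an ellipsoid with foci $\pm a$, and its distance to $[-a,a]$ is at most $D+\sqrt{\|a\|D}$. Apply this to $a=Ju(\omega)$ and $b=Jh_i(\omega)$, and use the Cauchy–Schwarz inequality. We obtain measurable $\psi_i:\Omega\to[-1,1]$ with $\int\|Jh_i-\psi_iJu\|_2\to0$. Writing $\approx$ when a difference tends to zero in $L_1$, we have

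$$(h_i)_g\approx\psi_iu_g,\qquad T(h_i)_g\approx\psi_iTu_g\qquad(g\in\Gamma).\tag{3.12}$$

Translating the first relation shows that $((\psi_i)_{g'}-\psi_i)u_g\approx0$ for all $g,g'\in\Gamma$. Since the sets $\{u_g\ne0\}$ cover $\Omega$, it follows that $(\psi_i)_{g'}\approx\psi_i$. Thus, for each $n$, $\psi_i$ is asymptotically equal to its average over $\Gamma_n$, which does not depend on the first $n$ coordinates.

Approximating $u_g$ by functions of finitely many coordinates, we get $T(\psi_iu_g)\approx T\psi_i\,Tu_g$. Now (3.12) gives $(T\psi_i-\psi_i)(Tu)_g\approx0$ for all $g$. Since $Tu\ne0$, the bounded functions $T\psi_i-\psi_i$ tend to zero in measure, and hence in $L_2$. The Walsh expansion gives

$$\Big\|\psi_i-\int\psi_i\Big\|_{L_2}\le2\|\psi_i-T\psi_i\|_{L_2}\to0.$$

So $h_i\approx t_iu$ for constants $t_i$. Then $|1\pm t_i|\to1$, and $h_i\to0$. This proves (c).

We finish by returning to formula (1.1).

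**Corollary 3.5.** *Let $X$ be a nonzero separable space $L_1(\Omega,E)$ over an atomless $\sigma$-finite measure, or $C[0,1]$, or $L_1[0,1]\oplus Z$ with $Z$ a separable Banach space. Then $X$ has an equivalent MLUR norm $N$ such that $\varphi=-N$ is Gâteaux differentiable off the origin and, with all subdifferentials computed in the norm $N$,*

$$\hat\partial_\varepsilon\varphi(x)=\partial^g_\varepsilon\varphi(x)=\{x^*\mid N^*(x^*)\le\varepsilon-1\}\qquad(x\in X,\ \varepsilon\ge0),$$

*where $N^*$ is the dual norm.*

**Proof.** Each of these spaces contains a copy of $L_1[0,1]$; for $C[0,1]$ this is the Banach–Mazur theorem. Apply Theorem 3.2 and Lemma 2.1. □
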